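# SOLVING LP PROBLEMS VIA FEW TEST POINTS: A RANDOMIZED $n^{2/5}$ BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method of centers for a linear program with $n$ variables and $m$ two-sided constraints evaluates all the constraints at a sequence of test points. We ask how many test points are needed when $m$ is large. In our model arithmetic is exact, a limited number of individual constraints may be read, and other computation is not charged. Up to powers of $\ln m$, known iteration bounds are $\sqrt n\,\ln(2/\varepsilon)$ for accuracy $\varepsilon$, and $n^{1/3}$ for the feasibility problem at fixed accuracy. We give a randomized method that needs only $n^{2/5}\ln(2/\varepsilon)$ and $n^{1/4}$ test points, respectively, and reads $n^2$ times as many constraints, again up to powers of $\ln m$. We also prove that the exponent $1/4$ is optimal for randomized methods when $m$ is a sufficiently large power of $n$. These are bounds on information, not on running time.

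**Key words.** weighted center, linear programming, oracle complexity, random projection

**AMS subject classifications.** 90C05, 90C60, 68W20

## 1. Introduction and a history of test points

We study the problems

$$
\text{(LP)}\quad \min\{c^Tx:\ l\le A^Tx\le u\},\qquad\qquad \text{(FP)}\quad l\le A^Tx\le u .
$$

Here $A$ is a real $n\times m$ matrix of rank $n\ge2$ with nonzero columns $a_i$, and $l<u$. Put $r:=(l+u)/2$, and scale the constraints so that $(u-l)/2=e$, the vector of ones. Then (FP) is consistent exactly when $t^*\le1$, where

$$
\text{(CP)}\qquad t^*:=\min_x t(x),\qquad t(x):=\|A^Tx-r\|_\infty .
$$

A method knows $c$, $l$, and $u$. It learns about $A$ in two ways, which it may interleave freely:

- It may choose a *test point* $x$ and receive $A^Tx$.
- It may choose an index $i$ and *read* the column $a_i$.

Only the first operation touches the whole matrix. It corresponds to a full pricing pass in column generation. We want few test points, while reading a number of columns polynomial in $n$, $\ln m$, and $\ln(1/\varepsilon)$. Computation with information already obtained is exact and free. Throughout, $0<\varepsilon\le1$, and $\tilde O$ hides powers of $\ln m$. "With high probability" means with probability at least $1-m^{-C}$ for any prescribed constant $C$.

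Our main result, Theorem 4.1, is that (CP) can be solved to relative accuracy $\varepsilon$, with high probability, using

$$
\tilde O\big(\min\{n^{2/5},\,(n/\varepsilon)^{1/4}\}\,\ln(2/\varepsilon)\big)\tag{1}
$$

test points and reading $n^2$ times as many columns. Theorem 4.2 extends the $n^{2/5}$ bound to (LP). The results are of interest when $m$ is much larger than the number of columns read.

In §§2 and 3 we introduce the two kinds of center that the method uses, and in §4 we assemble it. Section 5 proves the lower bound, and §6 lists what remains open.

The question goes back to the first methods of centers. Levin [14] and Newman [17] test the center of gravity and need on the order of $n\ln(1/\varepsilon)$ points. The ellipsoid method [21] has cheap iterations but needs $n$ times as many. Vaidya's volumetric center [19] recovers the smaller count. Clarkson [6] uses the full list of violated constraints and solves the problem exactly in $O(n\ln m)$ expected rounds. Renegar's path-following method [18] takes $O(\sqrt m\,\ln(m/\varepsilon))$ iterations.

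Liao and Todd [15] started from the ellipsoids of Burrell and Todd [2], which are defined by weights on the constraints. They viewed the ellipsoid method as changing one weight at a time. They proposed changing all the weights together, accepting expensive iterations in the hope of needing far fewer. We ask how far that trade can be pushed.

The best iteration bounds we know in terms of $n$ also come from weighted centers. Lee and Sidford [12] need $\tilde O(\sqrt n\,\ln(1/\varepsilon))$ iterations. For (CP), Jambulapati, Liu, and Sidford [9] need $\tilde O(n^{1/3}\varepsilon^{-2/3})$, using the ball acceleration of Carmon et al. [3]. Each of these iterations evaluates all the constraints. Those papers count linear system solves and do not treat single columns as cheap, so (1) does not improve their bounds in their own cost measure. We know of no earlier bound on test points below $\sqrt n$ at high accuracy or below $n^{1/3}$ at fixed accuracy. For recent work that counts products with both $A$ and $A^T$, see [11].

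Several ideas are borrowed. The use of random projections to estimate residuals inside a ball-accelerated method is due to Carmon, Jambulapati, Jin, and Sidford [4], and this is the work closest to ours. Our division of iterations into two kinds follows the width reduction of [5], set within a level method [13]. The sampling in §3 adapts an argument of Cohen et al. [7].

The exponent $2/5$ arises as follows. After $\tilde O(T)$ random test points, we can optimize anywhere within distance $\sqrt T$ of the span of the points already tested. An iteration then either closes a fraction $1/T$ of the gap or moves a certain center by $T^{3/2}$. Such a move raises an entropy function by about $T^{3/2}$, and this function has range $\tilde O(n)$. The two counts balance when $T^{5/2}=n$.

## 2. A perturbed penalty and the associated center

Write $a_{m+i}:=-a_i$ and $r_{m+i}:=-r_i$. For a level $\lambda$, define

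$$
\sigma_i(x):=\lambda-a_i^Tx+r_i\quad(1\le i\le 2m),\qquad P_\lambda:=\{x:\sigma(x)\ge0\}=\{x:t(x)\le\lambda\}.
$$

Fix $J:=\lceil C_0\log_2m\rceil$, where $C_0$ is a large constant.

A *frame of height $h\ge1$* for $P_\lambda$ is a known injective affine map $z:R^n\to R^N$, with $N=\tilde O(n)$, such that

$$
P_\lambda\subset K:=\{x:\ 0\le z(x)\le he,\ \ e^Tz(x)\le3N\}.\tag{2}
$$

Let $Z$ be the linear part of $z$ and let $M:=Z^TZ$. Balls and distances refer to $\|x\|:=(x^TMx)^{1/2}$, with dual norm $\|\cdot\|_*$. The diameter of $K$ is at most $6N$. In this section the frame is given.

We use the following standard form of the Johnson–Lindenstrauss lemma [10]. Let $G$ have $k$ independent $N(0,M^{-1})$ columns. For fixed $a$ and $\delta$, and $0<\eta\le1$,

$$
|k^{-1}a^TGG^TM\delta-a^T\delta|\le\eta\,\|a\|_*\|\delta\|\tag{3}
$$

except with probability $4\exp(-c_0\eta^2k)$, where $c_0>0$ is absolute. Take $\delta=M^{-1}a_i$ and use the columns of $G$ as test points. Then $O(\ln m)$ test points give, with high probability, *norm estimates* $\nu_i$ satisfying

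$$
\tfrac12\|a_i\|_*\le\nu_i\le\|a_i\|_*\quad\text{for all } i .
$$

### 2.1. Properties of the penalty

Estimated residuals do not identify the most violated constraint if very many constraints are nearly tied. We prevent this by a random perturbation. After computing the $\nu_i$, draw independent integers $\omega_i\ge0$ with $\Pr(\omega_i\ge j)=2^{-j}$, and set

$$
\psi_i(x):=\omega_i+J-\frac{16J^2\sigma_i(x)}{\nu_i},\qquad p(x):=\max\{0,\ \max_i\psi_i(x)\}.
$$

Each $\psi_i$ has Lipschitz constant at most $32J^2$.

**LEMMA 2.1.** *With high probability the following hold.*

(i) *If $p(x)\le1$, then $x\in P_\lambda$.*

(ii) *If $P_\lambda$ contains the ball of radius $1/(4J)$ about $\hat x$, then $p((x+\hat x)/2)=0$ for all $x\in P_\lambda$.*

(iii) *For every $x\in R^n$, only $\tilde O(n)$ indices $i$ satisfy $\psi_i(x)>\max_k\psi_k(x)-1$.*

*Proof.* With high probability all $\omega_i<J$. Part (i) is immediate. At the point in (ii) we have $\sigma_i\ge\|a_i\|_*/(8J)$, so $\psi_i\le\omega_i-J<0$.

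Part (iii) is an $\varepsilon$-net argument as in [8]. Consider the sets $\{i:\sigma_i(x)/\nu_i<\theta\}$ as $x$ and $\theta$ vary. They are cut from $2m$ points of $R^{n+1}$ by halfspaces, so there are at most $(2m+1)^{n+2}$ of them.

Fix one such set and some $j<J$, and condition on which indices have $\omega_i\ge j$. The probability that the set has at least $q$ members with $\omega_i=j$ and none with $\omega_i>j$ is at most $2^{-q}$. For a suitable $q=O(n\ln m)$, with high probability this happens for no set and no $j$.

Now fix $x$ and put $\psi^*:=\max_k\psi_k(x)$. The set

$$
\{i:\ j+J-16J^2\sigma_i(x)/\nu_i>\psi^*-1\}
$$

has no member with $\omega_i>j$, since such a member would have $\psi_i(x)>\psi^*$. It contains every index counted in (iii) that has $\omega_i=j$. Hence at most $qJ$ indices are counted. □

To *evaluate* $p$ at $x$ means to find the smallest $i$ maximizing $\psi_i(x)$, together with the affine function $\psi_i$. This gives the value of $p$ and a subgradient.

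**LEMMA 2.2.** *Suppose a procedure evaluates $p$ at most $m^{O(1)}$ times, each time within distance $\sqrt T$ of the span of the test points it has used so far, where $T\ge1$. With high probability, all these evaluations can be carried out exactly with $\tilde O(T)$ further test points in total, reading $\tilde O(n)$ columns per evaluation.*

*Proof.* Test the columns of a fresh matrix $G$ with $k=O(TJ^4\ln m)$. Write an evaluation point as $v+\delta$, with $v$ in the span and $\|\delta\|\le\sqrt T$. We know $A^Tv$ by linearity, and we estimate $A^T\delta$ by (3).

Suppose that every $\psi_i$ is estimated with error less than $1/4$. Read the columns whose estimates are within $1/2$ of the largest estimate. They include all true maximizers, and by Lemma 2.1(iii) there are $\tilde O(n)$ of them. Return the smallest true maximizer, and pass nothing else to the procedure.

To justify the supposition, consider the ideal run, in which all evaluations are exact. Its evaluation points do not depend on $G$. By (3) and a union bound, with high probability all estimates at these points have error less than $1/4$. On that event the actual run coincides with the ideal one, by induction. □

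### 2.2. An algorithm for the penalized problem

Let $C\subset K$ be a known nonempty compact convex set. Let $\varphi$ be a known convex function, differentiable near $C$, whose variation on $C$ is $m^{O(1)}$. For $1\le\Lambda\le m^{O(1)}$, consider

$$
(\mathrm P_\Phi)\qquad \min_{x\in C}\ \Phi(x):=\varphi(x)+\Lambda p(x).
$$

Set

$$
T:=\big\lceil\min\{N^{2/5},(Nh)^{1/4}\}\big\rceil,\qquad \kappa:=10^{-4}.
$$

The *entropy center* of a nonempty closed convex subset of $K$ is the point of that subset minimizing

$$
\Psi(x):=\sum_{j=1}^N\zeta_j(x)\ln\zeta_j(x),\qquad \zeta_j:=1+z_j .
$$

On $K$ we have $0\le\Psi\le4N\ln(4N)$.

We also use the guarantee for the center of gravity method [14, 17]; see [1, §2.1]. For a convex function with variation at most $\Delta$ on a compact convex set in $R^n$, it finds a point within $\eta$ of the minimum from $O(n\ln(2+\Delta/\eta))$ values and subgradients at points of the set.

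The next algorithm tests a trial value $\alpha$. In it, $\Phi_k\le\Phi$ denotes the function obtained by keeping in $p$ only the constant $0$ and those $\psi_i$ returned by evaluations before iteration $k$.

**ALGORITHM 2.1.**

- *Initialization.* Choose and test a point $x_0\in C$, and evaluate $p$ there. Let $V_0:=\operatorname{span}\{x_0\}$.
- *For $k=1,2,\dots$, do*

  (1) Let $Q_k:=\{x\in C:\Phi_k(x)\le\alpha\}$. If $Q_k$ is empty, stop: $\min_C\Phi>\alpha$. Otherwise let $v_k$ be its entropy center.

  (2) Let $H_k:=\{j:z_j(v_k)>T^{3/2}\}$. Test $x_{k-1}$, $v_k$, and those vectors $M^{-1}Z^Te_j$, $j\in H_k$, not already tested. Add them to $V_{k-1}$ to obtain the subspace $V_k$.

  (3) Apply the center of gravity method to $\Phi$, with accuracy $\kappa/(2T)$, on
  $$R_k:=\{x\in C:\operatorname{dist}(x,V_k)\le\sqrt T\}.$$
  Let $x_k$ be the best point found so far. If $\Phi(x_k)\le\alpha+\kappa$, stop.

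In step (3) we use one bound $\Delta=m^{O(1)}$ on the variation of $\Phi$ and of all the $\Phi_k$.

**PROPOSITION 2.3.** *If $\Phi(x_0)-\alpha\le m^{O(1)}$, Algorithm 2.1 stops after $O(T\ln m)$ iterations, and step (2) uses $\tilde O(T)$ test points in total.*

*Proof.* Every answer received in iteration $k$ is also a correct value and subgradient of $\Phi_{k+1}$. The guarantee of step (3) therefore applies to that function:

$$
\Phi(x_k)\le\min_{R_k}\Phi_{k+1}+\frac{\kappa}{2T}.\tag{4}
$$

When $v_{k+1}$ exists, call iteration $k$ *short* if $\operatorname{dist}(v_{k+1},V_k)\le T^{3/2}$, and *long* otherwise.

*Short iterations.* Since $x_{k-1}\in V_k$, the point $(1-1/T)x_{k-1}+v_{k+1}/T$ lies in $R_k$. Also $\Phi_{k+1}(v_{k+1})\le\alpha$. Convexity and (4) give

$$
\Phi(x_k)-\alpha-\tfrac\kappa2\le\Big(1-\frac1T\Big)\Big(\Phi(x_{k-1})-\alpha-\tfrac\kappa2\Big).
$$

As $\Phi(x_k)$ never increases, there are $O(T\ln m)$ short iterations.

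*Long iterations.* Write $\zeta^k:=\zeta(v_k)$. The sets $Q_k$ decrease, so for $k<k'$ the optimality of $v_k$ yields

$$
\Psi(v_{k'})-\Psi(v_k)\ge\sum_j\mathcal B(\zeta^{k'}_j,\zeta_j^k),\qquad \mathcal B(a,b):=a\ln\frac ab-a+b.\tag{5}
$$

We use the elementary bounds

$$
\mathcal B(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad \mathcal B(a,b)\ge(\sqrt a-\sqrt b)^2.\tag{6}
$$

Let $\delta$ be the vector $\zeta^{k+1}-\zeta^k$ with its components in $H_k$ replaced by zero. By step (2),

$$
v_{k+1}-M^{-1}Z^T\delta\in V_k .
$$

Moreover $\|M^{-1}Z^T\delta\|\le\|\delta\|_2$, because $ZM^{-1}Z^T$ is an orthogonal projection. Thus $\|\delta\|_2>T^{3/2}$ in a long iteration.

For $j\notin H_k$, both $\zeta_j^k$ and $\zeta_j^{k+1}$ are then at most $\min\{2h,\,3\|\delta\|_2\}$. From (5) and (6),

$$
\Psi(v_{k+1})-\Psi(v_k)\ge\max\Big\{\frac{T^3}{4h},\ \frac{T^{3/2}}6\Big\}\ge\frac N{6T}.
$$

The last inequality holds because $T^4\ge Nh$ or $T^{5/2}\ge N$. So there are at most $24T\ln(4N)$ long iterations.

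*The size of $\bigcup_kH_k$.* If $T^{5/2}<N$, then $h\le T^4/N<T^{3/2}$, and every $H_k$ is empty.

Otherwise we use the dyadic argument of Rademacher and Menshov. The dyadic intervals of iteration numbers, counted from $1$, have $q=O(\ln m)$ different lengths, and each interval $[1,k]$ is a union of at most $q$ of them. Hence

$$
\max_k\zeta_j^k\le2\zeta_j^1+2q\sum_{[k,k']\text{ dyadic}}\Big(\sqrt{\zeta_j^{k'}}-\sqrt{\zeta_j^{k}}\Big)^2 .
$$

Sum over $j$ and apply (5) and (6). For intervals of any one length the differences of $\Psi$ telescope, so

$$
\sum_j\max_k\zeta_j^k\le8N+8q^2N\ln(4N).
$$

Consequently $|\bigcup_kH_k|=\tilde O(N/T^{3/2})=\tilde O(T)$. □

**THEOREM 2.4.** *With high probability, $(\mathrm P_\Phi)$ can be solved to additive accuracy $10^{-3}$ using $\tilde O(T)$ test points and reading $\tilde O(n^2T)$ columns.*

*Proof.* The optimal value lies in $[\Phi(x_0)-\Delta,\Phi(x_0)]$. Running Algorithm 2.1 at the midpoint reduces a bracket of length $b$ to one of length at most $b/2+\kappa$, so $O(\ln m)$ runs suffice. Each run evaluates $p$ at $\tilde O(nT)$ points, all of the kind covered by Lemma 2.2. □

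## 3. Sampled centers and the associated frames

Lemma 2.1(ii) requires a frame in which $P_\lambda$ contains a ball of radius $1/(4J)$. We now construct such frames.

### 3.1. The first weighted center

As in [15], weights $d\ge0$ with $D:=\operatorname{diag}(d)$ define a center $x_c:=(ADA^T)^{-1}ADr$. Write $\|x\|_d:=(x^TADA^Tx)^{1/2}$.

**LEMMA 3.1.** *With high probability, $\tilde O(1)$ test points and $\tilde O(n)$ columns yield integer weights $d\ge0$, with $R^2:=e^Td\le10nJ$, such that for all $x$,*

$$
\|A^Tx\|_\infty\le\|x\|_d,\qquad \|x-x_c\|_d\le R\,t(x).\tag{7}
$$

*In particular, $t(x_c)\le(1+R)t^*$.*

*Proof.* Start with $U:=\{1,\dots,m\}$, and repeat the following at most $J$ times, until $U$ is empty. Draw a list $S$ of $10n$ independent uniform indices from $U$, and put $M_S:=\sum_{j\in S}a_ja_j^T$. One Gaussian test point in the null space of $M_S$ shows, almost surely, which columns lie in its range. For these columns obtain estimates $\nu_i$ of $(a_i^TM_S^+a_i)^{1/2}$, and remove $i$ from $U$ if $\nu_i\le1/2$. A removed column satisfies $a_ia_i^T\preceq M_S$.

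Let $i$ be one more uniform index from $U$, and let $\theta:=a_i^T(M_S+a_ia_i^T)^+a_i$ be its leverage. The leverages of the $10n+1$ sampled columns are exchangeable and sum to at most $n$. Hence $\theta\le1/5$ with probability at least $1/2$. In that case $a_i$ is in the range of $M_S$ and $a_i^TM_S^+a_i=\theta/(1-\theta)\le1/4$, so $i$ is removed. Thus $|U|$ is at least halved in expectation, and with high probability $U$ becomes empty.

Let $d_i$ be the total number of times $i$ was drawn. The first inequality in (7) follows, and it shows that $ADA^T$ is nonsingular. The second holds because $x_c$ is a least-squares solution, so that

$$
\|x-x_c\|_d^2\le\sum_id_i(a_i^Tx-r_i)^2 .
$$

Applying (7) to a minimizer of $t$ gives the last assertion. □

Fix a set $S_0$ of $n$ linearly independent columns among those just read.

### 3.2. Properties of sampled centers

For the rest of this section we assume:

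**(A)** We have a frame for $P_\lambda$ in which $P_\lambda$ contains a ball of radius $1/(4J)$, and a number $\gamma$ with $0<\gamma\le\lambda-t^*$ and $\ln(\lambda/\gamma)\le m^{O(1)}$.

The center of the ball need not be known. Fix a penalty $p$ satisfying Lemma 2.1. Put $q_i:=\sigma_i+\gamma$ and $\Lambda:=251n+1$. For a list $S\supset S_0$ of at most $\Lambda$ indices, let

$$
\varphi_S:=-\sum_{j\in S}\ln q_j .
$$

The *sampled center* $x(S)$ is the minimizer of $\varphi_S+\Lambda p$ on $K$. It exists by compactness and is unique by strict convexity.

**LEMMA 3.2.** *The point $x(S)$ lies in $P_\lambda$, and for all $x\in P_\lambda$,*

$$
\sum_{j\in S}\frac{q_j(x)}{q_j(x(S))}\le2|S| .
$$

*Proof.* Let $y:=(x+\hat x)/2$, as in Lemma 2.1(ii). Since $p(y)=0$, optimality in the direction $y-x(S)$ gives

$$
\sum_{j\in S}\frac{q_j(y)}{q_j(x(S))}+\Lambda p(x(S))\le|S| .
$$

Thus $p(x(S))\le1$, and Lemma 2.1(i) applies. The second claim follows from $q_j(y)\ge q_j(x)/2$. □

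Where the slacks involved are positive, define

$$
M_S(x):=\sum_{j\in S}\frac{a_ja_j^T}{q_j(x)^2},\qquad \beta_i(x):=\frac{(a_i^TM_S(x)^{-1}a_i)^{1/2}}{q_i(x)},\qquad \delta(x,y):=\Big(\frac{q_j(y)}{q_j(x)}-1\Big)_{j\in S}.
$$

The Cauchy–Schwarz inequality gives

$$
|q_i(y)-q_i(x)|\le\beta_i(x)\,\|\delta(x,y)\|_2\,q_i(x).\tag{8}
$$

If $\|\delta(x,y)\|_2\le1/10$, then also $M_S(y)\succeq M_S(x)/(1.1)^2$. Therefore

$$
\|\delta(x,y)\|_2\le\tfrac1{10}\ \text{ and }\ \beta_i(x)\le1\quad\Longrightarrow\quad q_i(y)>0\ \text{ and }\ \beta_i(y)\le\tfrac{11}9\beta_i(x).\tag{9}
$$

**LEMMA 3.3.** *Let $U\subset\{1,\dots,2m\}$ be nonempty, and let $S$ consist of $S_0$ and $250n$ independent uniform indices from $U$. The expected number of $i\in U$ with $\beta_i(x(S))>1/9$ is at most $|U|/2$.*

*Proof.* Append one more uniform index $i$ to obtain $S^+$, and write $x^+:=x(S^+)$. This center is a symmetric function of the random indices. By exchangeability, with probability at least $1/2$ the leverage

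$$
\theta:=a_i^TM_{S^+}(x^+)^{-1}a_i/q_i(x^+)^2
$$

is at most $1/122$. In that case $\beta_i(x^+)=\sqrt{\theta/(1-\theta)}\le1/11$, where $\beta_i$ still refers to $S$.

Put $\delta:=\delta(x^+,x(S))$. Add the optimality conditions of $x^+$ and $x(S)$, each taken in the direction of the other. The penalty terms cancel, and with (8) we get

$$
\frac{\|\delta\|_2^2}{1+\|\delta\|_2}\le\sum_{j\in S}\frac{\delta_j^2}{1+\delta_j}\le\frac{q_i(x^+)-q_i(x(S))}{q_i(x^+)}\le\frac{\|\delta\|_2}{11}.
$$

Hence $\|\delta\|_2\le1/10$, and (9) gives $\beta_i(x(S))\le1/9$. □

### 3.3. An algorithm for renewing the frame

**ALGORITHM 3.1.**

- *Initialization.* Draw the penalty $p$ and set $U:=\{1,\dots,2m\}$.
- *For $k=1,\dots,J$, while $U\neq\emptyset$, do*

  (1) Draw $S_k$ as in Lemma 3.3 and read its columns.

  (2) By Theorem 2.4, minimize $\varphi_{S_k}+\Lambda p$ to accuracy $10^{-3}$ over
  $$C_k:=\{x\in K:0\le\sigma_j(x)\le2\lambda\ \text{ for } j\in S_k\}.$$
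  Test the resulting point $\tilde x_k$.

  (3) Obtain estimates $\nu_i'$ of $(a_i^TM_{S_k}(\tilde x_k)^{-1}a_i)^{1/2}$. Remove from $U$ every $i$ with $\nu_i'\le q_i(\tilde x_k)/4$.
- *Output* the map with components $q_j(x)/q_j(\tilde x_k)$, for all rounds $k$ and all $j\in S_k$.

**THEOREM 3.4.** *Under* (A), *with high probability the output is a frame for $P_\lambda$ of height $1+2\lambda/\gamma$, with $N\le251nJ$, in which $P_\lambda$ contains a ball of radius $1/(2J)$. The cost is that of at most $J$ applications of Theorem 2.4 in the old frame, plus $\tilde O(1)$ test points and $\tilde O(n)$ columns.*

*Proof.* Write $x^k:=x(S_k)$. By Lemma 3.2, $x^k\in P_\lambda\subset C_k$, so $x^k$ is the exact minimizer in step (2). The variation of $\varphi_{S_k}$ on $C_k$ is at most $\Lambda\ln(1+2\lambda/\gamma)$, as Theorem 2.4 requires.

With $\delta:=\delta(x^k,\tilde x_k)$, the optimality of $x^k$ gives

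$$
10^{-3}\ge\sum_j\big(\delta_j-\ln(1+\delta_j)\big)\ge\frac{\|\delta\|_2^2}{2(1+\|\delta\|_2)} .
$$

Thus $\|\delta\|_2\le1/20$, and $\|\delta(\tilde x_k,x^k)\|_2\le1/19$.

On $P_\lambda$, the new components from round $k$ are nonnegative, and by Lemma 3.2 they sum to at most $3|S_k|$. Each is at most $1+2\lambda/\gamma$, since $q_j(\tilde x_k)\ge\gamma$. The map is injective because $S_0\subset S_k$. It is therefore a frame.

If $\beta_i(x^k)\le1/9$, then (9) gives $\beta_i(\tilde x_k)<1/4$, and $i$ is removed. By Lemma 3.3, with high probability $U$ is empty after $J$ rounds.

Conversely, if $i$ is removed in round $k$, then $\beta_i(\tilde x_k)\le1/2$. By (8), its dual norm in the new frame satisfies

$$
\|a_i\|_*\le\big(a_i^TM_{S_k}(\tilde x_k)^{-1}a_i\big)^{1/2}\le\tfrac12q_i(\tilde x_k)\le q_i(x^k).
$$

Let $\bar x$ be the average of the $x^k$, and let $x^*$ minimize $t$. All the $x^k$ lie in $P_\lambda$, and $\sigma_i(x^*)\ge\gamma$. Hence

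$$
\sigma_i\Big(\frac{\bar x+x^*}2\Big)\ge\frac{\sigma_i(x^k)+\gamma}{2J}\ge\frac{\|a_i\|_*}{2J}.
$$

This holds for every $i$, which gives the ball. □

## 4. Solving linear programming problems via these centers

### 4.1. A sliding level method for (CP)

The method keeps a level $\lambda$ and an upper bound $\Gamma$ on $\lambda-t^*$.

**ALGORITHM 4.1.**

- *Initialization.* Apply Lemma 3.1 and test $x:=x_c$. If $t(x)=0$, return $x$. Otherwise set $\lambda:=\Gamma:=2t(x)$. Take as frame the functions $\sigma_j/\lambda$, each repeated $d_j$ times.
- *While $\Gamma>\varepsilon\lambda/2$, do*

  (1) In the current frame, draw a penalty $p$ for $P_{\lambda-\Gamma/4}$. Minimize $p$ over $K$ by Theorem 2.4, and test the resulting point $y$.

  (2) If $t(y)>\lambda-\Gamma/4$, set $\Gamma\leftarrow\Gamma/2$.

  (3) Otherwise set $x\leftarrow y$, $\gamma\leftarrow\Gamma/8$, $\lambda\leftarrow\lambda-\gamma$, and $\Gamma\leftarrow\Gamma-\gamma$. Renew the frame by Algorithm 3.1.
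- *Return* $x$.

**THEOREM 4.1.** *Let $T_\varepsilon:=\min\{n^{2/5},(n/\varepsilon)^{1/4}\}\ln(2/\varepsilon)$. In the model of §1, a randomized method finds, with high probability, a point with $t(x)\le(1+\varepsilon)t^*$. It uses $\tilde O(T_\varepsilon)$ test points and reads $\tilde O(n^2T_\varepsilon)$ columns.*

*Proof.* If $\ln(1/\varepsilon)>n$, test the $n$ unit vectors, which determine $A$. Otherwise run Algorithm 4.1. We show that at the start of every pass:

- $x\in P_\lambda$ and $\lambda-t^*\le\Gamma$;
- the frame is a frame for $P_\lambda$ of height at most $1+32/\varepsilon$;
- in this frame, $P_\lambda$ contains a ball of radius $1/(2J)$.

The initial frame has height $2$ and norm $\|\cdot\|_d/\lambda$. By (7), $P_\lambda$ contains the ball of radius $1/2$ about $x_c$. So the claims hold initially.

Suppose that $\lambda-t^*\ge\Gamma/2$ in some pass. Then $P_{\lambda-\Gamma/4}\supset(P_\lambda+x^*)/2$, which contains a ball of radius $1/(4J)$. By Lemma 2.1, $\min_Kp=0$ and $y\in P_{\lambda-\Gamma/4}$. Hence step (2) is executed only if $\lambda-t^*<\Gamma/2$, and it preserves the claims.

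In step (3), the new set $P_{\lambda-\Gamma/8}$ contains $(P_\lambda+y)/2$, and hence a ball of radius $1/(4J)$. The new level exceeds $t(y)\ge t^*$ by at least $\gamma$. Also $\gamma>\varepsilon\lambda/16$. Thus (A) holds, and Theorem 3.4 restores the claims.

Each pass multiplies $\Gamma$ by at most $7/8$. Initially $\Gamma\le2(1+R)t^*$, and always $\lambda\ge t^*$. So there are $O(\ln(m/\varepsilon))$ passes. At the end,

$$
t(x)\le\lambda\le\frac{t^*}{1-\varepsilon/2}\le(1+\varepsilon)t^* .
$$

Each pass applies Theorem 2.4 at most $J+1$ times, with $N=\tilde O(n)$ and $h=O(1/\varepsilon)$. This gives the stated counts. There are $m^{O(1)}$ randomized steps, so a union bound covers them all. If a failure would cause the counts to be exceeded, we halt. □

In particular, if (FP) has a solution with relative margin $\varepsilon$, that is, $t^*\le1-\varepsilon$, the method returns an exactly feasible point with high probability.

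### 4.2. Obtaining an $\varepsilon$-solution of (LP) by pulling

Liao and Todd [15] treat the objective as a constraint whose lower bound is very far away, a device they call pulling. It reduces (LP) to a single instance of (CP).

**THEOREM 4.2.** *Suppose (LP) is feasible, with optimal value $z^*$. In the model of §1, a randomized method finds, with high probability, a point satisfying*

$$
l-\varepsilon\,\frac{u-l}2\le A^Tx\le u+\varepsilon\,\frac{u-l}2,\qquad c^Tx\le z^* .
$$

*It uses $\tilde O(n^{2/5}\ln(2/\varepsilon))$ test points and reads $\tilde O(n^{12/5}\ln(2/\varepsilon))$ columns.*

*Proof.* For $c=0$ use Theorem 4.1. Otherwise apply Lemma 3.1 and scale $c$ so that $c^T(ADA^T)^{-1}c=1$. Put

$$
\eta:=\frac{\varepsilon}{2R+1},\qquad g(x):=1+\eta\big(c^T(x-x_c)+R+1\big).
$$

Let $x^*$ solve (LP). By (7), $|c^T(x^*-x_c)|\le R$, so $g(x^*)=1+\xi$ with $\eta\le\xi\le\varepsilon$.

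Consider the instance of (CP) with objective $\hat t:=\max\{t,|g|\}$. At the point $x^*-\frac\eta2(ADA^T)^{-1}c$ we have $t\le1+\eta/2$, by (7), and $g=1+\xi-\eta^2/2$. Therefore

$$
\min\hat t\le1+\xi-\eta^2/2\le2 .
$$

Theorem 4.1 with accuracy $\eta^2/4$ gives a point with $\hat t(x)\le1+\xi$. Then $t(x)\le1+\varepsilon$ and $g(x)\le g(x^*)$, which are the two assertions. □

## 5. A lower bound

We now allow more than the reading of columns. A method may also form up to $B\ge1$ products $Ay$ with vectors $y$ of its choice; reading a column is the case $y=e_i$.

The hard instance contains a chain of random directions, in the spirit of Nemirovski [16]. Each link is carried by a few columns hidden among many Gaussian ones. The next lemma says that a link stays hidden until a test point is well aligned with it. We write TV for total variation distance.

**LEMMA 5.1.** *Fix $w\in R^n$. Let $G$ be an $n\times m'$ standard Gaussian matrix. Independently, let $\xi$ have independent Bernoulli$(\pi')$ components, where $\theta:=\pi'\sqrt{m'}\le1/2$. Consider a deterministic method that forms at most $B$ products $Ay$ and always keeps the projection of $w$ on the span of its test points of Euclidean length at most $1$. Its records under $A=G$ and under $A=G+w\xi^T$ differ in* TV *by at most $\theta+2\|w\|_2\sqrt{B\theta}$.*

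*Proof.* We may assume that the test points are orthonormal, and likewise the vectors $y$. Let $X$ and $Y$ be their current spans. Given $\xi$, the part of $G$ not yet observed is a fresh Gaussian matrix. So the new information from a test point $x$, or from a product with $y$, is respectively

$$
\Pi_{Y^\perp}\big((w^Tx)\xi+g\big)\qquad\text{or}\qquad\Pi_{X^\perp}\big((\xi^Ty)w+g'\big),
$$

where $g$ and $g'$ are fresh standard normal vectors. Call this experiment $\mathcal E_2$. Obtain $\mathcal E_1$ by deleting the terms $(\xi^Ty)w$. Obtain $\mathcal E_0$ by also deleting the terms $(w^Tx)\xi$; this is the case $A=G$.

*Comparison of $\mathcal E_0$ and $\mathcal E_1$.* Put $\mu_k:=w^Tx_k$. Add to the record the unprojected observations $o_k$, equal to $\mu_k\xi+g_k$ in $\mathcal E_1$ and to $g_k$ in $\mathcal E_0$. Append one last such observation, with its coefficient chosen so that $\sum_k\mu_k^2=1$. Let $W:=\sum_k\mu_ko_k$.

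For fixed $\xi$, the likelihood ratio against $\mathcal E_0$ is $\exp(\xi^TW-\|\xi\|_2^2/2)$. It has mean $1$ for every real vector $\xi$, so $W$ is standard normal in $\mathcal E_0$. Averaging over $\xi$, the likelihood ratio is

$$
\prod_i\big(1-\pi'+\pi'\exp(W_i-\tfrac12)\big).
$$

Its second moment is at most $\exp(2\theta^2)$. Hence $\mathrm{TV}(\mathcal E_0,\mathcal E_1)\le\theta$.

*Comparison of $\mathcal E_1$ and $\mathcal E_2$.* Given the enlarged record in $\mathcal E_1$, the $\xi_i$ are independent, with means $\bar\xi_i\le2\pi'\exp(W_i-\frac12)$. Therefore $E\bar\xi_i^2=E\,\xi_i\bar\xi_i\le6\pi'^2$, and $E\|\bar\xi\|_2^2\le6\theta^2$. Since $\dim Y\le B$,

$$
E\|\Pi_Y\xi\|_2^2\le E\|\bar\xi\|_2^2+B\,E\max_i\bar\xi_i\le6\theta^2+\sqrt6\,B\theta\le6B\theta .
$$

By the chain rule, applied for fixed $\xi$ to the original records, the relative entropy of $\mathcal E_1$ with respect to $\mathcal E_2$ is at most

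$$
\tfrac12\|w\|_2^2\,E\|\Pi_Y\xi\|_2^2\le3\|w\|_2^2B\theta .
$$

Pinsker's inequality completes the proof. □

**THEOREM 5.2.** *There is a constant $c_1>0$ such that the following holds for all sufficiently large $n$, all $B\ge1$, and all $m\ge(n^2B)^4$. Suppose a randomized method forms at most $B$ products $Ay$ and, on every instance, returns with probability at least $2/3$ a point with $t(x)\le2t^*$. Then in the worst case it uses at least $\lfloor c_1(n/\ln m)^{1/4}\rfloor$ test points.*

*Proof.* Let $T:=\lfloor c_1(n/\ln m)^{1/4}\rfloor\ge1$, and suppose that $T-1$ test points suffice. Use the output $x$ as test point number $T$, so that $t(x)$ is determined by the record.

*The instances.* Let $b_1,\dots,b_{T+1}$ be a uniformly random orthonormal system, and let $b_{T+2}:=0$. For a large constant $C_1$, set

$$
\eta:=\sqrt{\frac n{C_1T}},\qquad w_j:=\eta(b_j-b_{j+1}),\qquad\pi:=m^{-3/4}.
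$$

Take $a_1:=\eta b_1$ and $r:=(T+2)e_1$. In the distribution $\mathcal D_k$, for $0\le k\le T+1$, each other column independently receives type $j$ with probability $\pi$ for each $j=1,\dots,k$, and otherwise has no type. The column is a standard normal vector $g_i$, plus $w_j$ if it has type $j$.

Under $\mathcal D_T$, consider $x^\circ:=(T+2)\eta^{-1}\sum_jb_j$. It has first residual zero and is orthogonal to $w_1,\dots,w_T$. With probability $1-o(1)$,

$$
t(x^\circ)\le2\sqrt{\ln m}\,\|x^\circ\|_2\le10\sqrt{C_1}\,c_1^2<\tfrac12 ,
$$

provided $c_1$ is small.

Under $\mathcal D_{T+1}$, with probability $1-o(1)$ every type has at least $4n$ columns. By Wendel's theorem [20], the convex hull of $4n$ independent standard normal vectors in $R^n$ contains the origin except with probability exponentially small in $n$. So with probability $1-o(1)$ each $w_j$ is a convex combination of columns of type $j$, and $|w_j^Tx|\le t(x)$ for all $x$. Since $\sum_jw_j=a_1$,

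$$
T+2\le a_1^Tx+t(x)\le(T+2)\,t(x).
$$

Thus the output satisfies $t(x)<1$ with probability at least $2/3-o(1)$ under $\mathcal D_T$, and with probability $o(1)$ under $\mathcal D_{T+1}$. We show that the two records are too close for this.

*The records.* Let $\mathcal R_k$ consist of all the $b_j$, the method's random choices, and its record up to but excluding the answer to test point $k+1$. Let $\delta_k$ be the TV distance between the laws of $\mathcal R_{k-1}$ under $\mathcal D_{k-1}$ and $\mathcal D_k$, with $\delta_0:=0$. Let $F_k$ be the event that the projection of $w_k$ on the span of the first $k-1$ test points is longer than $1$. The event $F_1$ is empty.

Let $k\ge2$. Under $\mathcal D_{k-2}$, the matrix involves only $b_1,\dots,b_{k-1}$. Given these and the run, each nonzero one of $b_k,b_{k+1}$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. For large $C_1$, concentration on the sphere shows that its projection on a fixed subspace of dimension at most $T$ exceeds $1/(2\eta)=\frac12\sqrt{C_1T/n}$ with probability at most $1/(40T)$. Since $F_k$ is determined by $\mathcal R_{k-2}$,

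$$
\Pr\nolimits_{\mathcal D_{k-1}}(F_k)\le\delta_{k-1}+\frac1{20T}.\tag{10}
$$

To compare $\mathcal D_{k-1}$ with $\mathcal D_k$, fix the $b_j$, the method's random choices, and the positions and values of the columns of types below $k$. These data have the same law in both distributions. Halt the method just before a test point causes $F_k$. The remaining columns are then as in Lemma 5.1, with

$$
w=w_k,\qquad \|w\|_2^2\le n,\qquad \pi'\le2\pi,\qquad \theta\le\frac2{n^2B}.
$$

The halted records therefore differ in TV by $O(n^{-1/2})$. With (10), this gives

$$
\delta_k\le\delta_{k-1}+\frac1{20T}+O(n^{-1/2}).
$$

Hence $\delta_{T+1}\le1/10+o(1)$, a contradiction. □

For example, take $B=n^3$, $m=n^{20}$, and any fixed $\varepsilon\le1$. Theorems 4.1 and 5.2 then show that (CP) requires $n^{1/4}$ test points, up to powers of $\ln n$.

## 6. Summary and conclusions

If individual constraints may be read and only full evaluations are counted, the square root of the dimension is not a barrier for linear programming. A randomized method needs $\tilde O(n^{2/5}\ln(2/\varepsilon))$ test points, with no dependence on the conditioning of $A$. For (CP) at fixed accuracy, with $m$ a sufficiently large power of $n$, the right exponent is $1/4$.

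The following questions are not settled here.

(1) At high accuracy, we know only that the best exponent lies between $1/4$ and $2/5$.

(2) Our method computes centers of gravity and scans the stored residuals many times. We claim no improvement in running time, and we have not analyzed finite precision.

(3) The method reads many columns between test points. It therefore gives no $o(\sqrt n)$ bound when $A$ is accessible only through weighted least-squares solves, since each column would then cost a solve. We do not know whether randomization can give such a bound.
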